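# The Oracle Cost of Removing the Last Projection from Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent can handle a convex constraint with a single final projection, provided that the constraint's subgradients have norm at least $\rho$ on the boundary of the domain. We ask what it costs to remove that projection while keeping the output exactly feasible. Let the constraint be 1-Lipschitz and accessed through a first-order oracle, and let the domain lie in the unit ball and contain an unknown ball of radius $r<1/2$. For $\rho=1$, one oracle call computes the projection. For every $\rho<1$ and unrestricted dimension, we prove that finding any feasible point takes exactly $\lceil(1/r-1)^2\rceil-1$ calls in the worst case, even with randomization. An $\Omega((1-\rho)/r^2)$ bound for optimization holds in polynomial dimension, even from a feasible start. In dimension $d$, we give a randomized replacement for the projection that uses $O(\rho^{-2}(d\ln d+\ln(4/r)))$ calls in expectation, whereas cutting planes give $O(d\ln(1/r))$. For fixed $\rho<1$, our upper bounds are optimal up to logarithmic factors among methods that use only the validity and depth of the cuts they receive.

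## 1 Introduction

In constrained learning problems, the projection is often the most expensive part of an iteration of stochastic gradient descent (SGD). Mahdavi, Yang, Jin, Zhu and Yi [10] showed that all projections but one can be avoided. They describe the domain as $\mathcal K=\{x:g(x)\le0\}$, steer the iterates with values and subgradients of $g$, and project only the final average. After $T$ iterations the error is $O(1/\sqrt T)$, or $O(\ln T/T)$ under strong convexity. Their key assumption, called A3, bounds the subgradients of $g$ on the boundary from below by $\rho>0$. The rates depend neither on the dimension nor on the thickness of $\mathcal K$.

This paper asks whether the remaining projection can be removed as well. Assumption A3 suggests that it can. For a 1-Lipschitz $g$, it implies that $[g]_+$ approximates the distance to $\mathcal K$ within a factor $\rho$, so subgradient steps on $g$ approach $\mathcal K$ at a linear rate. If $\mathcal K$ contains a ball of radius $r$, one might expect to enter it after about $\ln(1/r)$ steps.

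We show that this expectation is wrong by an exponential margin. In high dimension, A3 with any $\rho<1$ does not save a single call over the perceptron, which makes no use of it. In low dimension A3 does help, through a different algorithm. Our contributions are as follows.

- For every $\rho<1$ and $r<1/2$, we determine exactly the dimension-free number of constraint calls needed to find a feasible point (Theorem 1).
- We prove an $\Omega((1-\rho)/r^2)$ lower bound for minimizing a known linear function from a feasible start. It holds in polynomial dimension for randomized methods, and in dimension proportional to the number of calls for deterministic ones (Theorem 2).
- We give a version of SGD with no projection onto $\mathcal K$ that matches these bounds for fixed $\rho<1$ (Theorem 3). We also give a randomized final step whose cost is additive in $d\ln d$ and $\ln(1/r)$ (Theorem 4), together with lower bounds on that cost (Theorem 5).

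## 2 Related Works

The approach of [10] has been extended to many constraints [4], to general penalties and growth conditions [20], and to nonconvex objectives [6]. All of these methods finish with an exact projection. Other work reduces the number of projections without using a constraint function [17, 21]. Projections can be avoided altogether when a well-centered interior point is supplied [16] or the boundary is smooth [9]. Neither is assumed in [10].

Finding an exactly feasible point is a classical problem. Over-relaxed subgradient steps terminate finitely under Slater's condition [5]. The perceptron argument gives $O(1/r^2)$ calls [14], and the center of gravity method gives $O(d\ln(1/r))$ [2]. The classical $\Omega(1/r^2)$ construction [13] is a maximum of about $1/r^2$ orthogonal affine functions. It satisfies A3 only with $\rho=O(r)$, so it does not cover the regime of [10].

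The closest lower bound under an error bound is due to Wang [18], who proved that the linear rate of Polyak's method [15] is exactly optimal among subgradient-span methods. That result concerns the distance to the solution. For fixed $\rho$, it gives order $\ln(1/r)$ calls to come within distance $r$. We know of no earlier lower bound polynomial in $1/r$ for fixed $\rho$.

Our proofs borrow several ideas. Hiding a sequence of random directions is standard [11, 19]. The construction for Theorem 2 restricts cutting planes to normals that are nearly orthogonal to the hidden directions, an idea taken from the wall function of Bubeck et al. [3]. The added difficulty here is that the constraint must remain within a factor $\rho$ of the distance function at every scale. Algorithm 2 collects independent feasible directions one at a time, as in classical methods for finding an affine hull [7], but has no exactly feasible points to work with.

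## 3 Preliminaries

We consider the problem

$$\min_{x\in\mathcal K}f(x),\qquad \mathcal K=\{x\in\mathbb R^d:g(x)\le0\}, \tag{1}$$

with optimal value $f^*$. Norms are Euclidean, $\mathcal B(c,r)$ is a closed ball, and $\mathcal B=\mathcal B(0,1)$. The objective is convex on $\mathcal B$ and has unbiased stochastic subgradients with $\mathrm E\|\widetilde\nabla f(x,\xi)\|^2\le G^2$. In particular, it is $G$-Lipschitz on $\mathcal B$.

**Definition 1.** *For $\rho,r\in(0,1]$, a function $g:\mathbb R^d\to\mathbb R$ is $(\rho,r)$-admissible if:*

**A1** *$g$ is convex and 1-Lipschitz, and $\mathcal K\subseteq\mathcal B$;*

**A2** *$\mathcal K$ contains a ball of radius $r$;*

**A3** *$\|v\|\ge\rho$ whenever $g(x)=0$ and $v\in\partial g(x)$.*

A2 quantifies the nonempty interior assumed in [10]. As in [20], A3 applies to all subgradients. These assumptions imply the error bound ([10, Eq. (13)], [20, Lemma 1])

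$$\rho\operatorname{dist}(x,\mathcal K)\le[g(x)]_+\le\operatorname{dist}(x,\mathcal K). \tag{2}$$

An algorithm knows $\rho$, $r$ and $G$, computes in exact arithmetic, and learns about $\mathcal K$ only through *constraint calls*. A call at any $x\in\mathbb R^d$ returns $g(x)$ and a subgradient $\nabla g(x)$, whose selection is a fixed part of the instance. We also use a weaker oracle.

**Definition 2.** *A $\rho$-cut oracle reports whether $x\in\mathcal K$. If $x\notin\mathcal K$, it returns a unit vector $v$ and a depth $\gamma\ge\rho\operatorname{dist}(x,\mathcal K)$ such that $\langle v,z-x\rangle\le-\gamma$ for all $z\in\mathcal K$. Its choice may depend on the number of the call.*

By (2), a constraint call supplies such a cut, with $v=\nabla g(x)/\|\nabla g(x)\|$ and $\gamma=g(x)/\|\nabla g(x)\|$.

For a compact convex set $C$, let $\sigma_C$ be its support function and $\Pi_C$ the projection onto it. The signed distance $\operatorname{sd}(x,C)=\max_{\|n\|=1}(\langle n,x\rangle-\sigma_C(n))$ is convex and 1-Lipschitz. It is nonpositive on $C$ and equals $\operatorname{dist}(x,C)$ outside $C$.

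## 4 Algorithms and Main Results

### 4.1 The Cost in High Dimension

If $\rho=1$, then $[g]_+$ is the distance function by (2), and $\Pi_{\mathcal K}(x)=x-[g(x)]_+\nabla g(x)$. The projection then costs one call. The first theorem shows that the cost jumps as soon as $\rho<1$.

**Theorem 1.** *Let $\rho<1$, $r<1/2$ and $Q^*=\lceil(1/r-1)^2\rceil-1$.*

*(a) In every dimension, a deterministic algorithm finds a point of $\mathcal K$ with at most $Q^*$ constraint calls for every $(\rho,r)$-admissible $g$.*

*(b) Let $\delta\in(0,1)$, and let $d$ be sufficiently large in terms of $\rho,r,\delta$. For every randomized algorithm that makes fewer than $Q^*$ constraint calls, there is a $(\rho,r)$-admissible $g$ on which its output is infeasible with probability at least $1-\delta$.*

The proof of (b) uses a dimension exponential in $1/r^2$, and the algorithm starts without a feasible point. For fixed $\rho$, removing both features costs only a constant factor.

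**Theorem 2.** *Let $\rho<1$, $\delta\in(0,1)$ and $f(x)=-G\langle e_1,x\rangle$. Let $Q\ge0$ be an integer with*

$$Q+1\le\frac{1-\rho}{20000\,r^2}, \tag{3}$$

*and suppose that*

$$d\ge\frac{10^4(Q+1)^2}{1-\rho}\ln\frac{4(Q+1)^2}{\delta}.$$

*For every randomized algorithm that makes at most $Q$ constraint calls, there is a $(\rho,r)$-admissible $g$ with $0\in\mathcal K$ such that, with probability at least $1-\delta$, the output is infeasible or has error at least $G/4$. For deterministic algorithms, the conclusion holds with certainty whenever $d\ge3Q+4$.*

**Remark 1.** The hard constraints in both theorems satisfy Slater's condition with $\min g\le-r/2$, and $\mathcal K$ lies in the interior of $\mathcal B$. With a noiseless linear objective, they meet all assumptions of [10, Theorem 1]. The bounds concern exact feasibility, and the violations they force can be exponentially small. This is unavoidable, since Polyak steps approach $\mathcal K$ at a linear rate.

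Algorithm 1 gives the matching upper bound. It combines an exact penalty, as in [20], with perceptron steps.

---

**Algorithm 1**: SGD with no projection onto $\mathcal K$

1. **Input:** $T$. Set $\lambda=4G/\rho$, $\eta=\rho/(5G\sqrt T)$ and $x_1=0$.
2. **for** $t=1,\dots,T$: set $x_{t+1}=\Pi_{\mathcal B}\big(x_t-\eta(\widetilde\nabla f(x_t,\xi_t)+\lambda\mathbf 1_{g(x_t)>0}\nabla g(x_t))\big)$.
3. Set $\widehat x=\frac1T\sum_{t=1}^Tx_t$ and $\Delta=\min\{[g(\widehat x)]_+/\rho,\,2\}$. If $\Delta=0$, output $\widetilde x=\widehat x$.
4. Set $z=\widehat x$. **while** $g(z)>0$: replace $z$ by $z-\frac{r\Delta}{2}\nabla g(z)/\|\nabla g(z)\|$.
5. **Output:** $\widetilde x=z$.

---

**Theorem 3.** *For every $(\rho,r)$-admissible $g$, Algorithm 1 makes at most $T+16/r^2+1$ constraint calls and returns $\widetilde x\in\mathcal K$ with*

$$\mathrm Ef(\widetilde x)-f^*\le\frac{5G}{\rho\sqrt T}.$$

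**Remark 2.** Fix $\rho<1$ and leave the dimension unrestricted. For small $\epsilon/G$, expected error $\epsilon$ requires $\Omega(G^2/\epsilon^2)$ objective calls even when $\mathcal K=\mathcal B$ [13]. Theorems 1 and 3 therefore determine the total number of oracle calls needed for a feasible output. It is $\Theta(G^2/\epsilon^2+1/r^2)$ with no projection, against $\Theta(G^2/\epsilon^2)$ with one. Theorem 1 does not involve $f$, so the term $1/r^2$ remains for smooth or strongly convex objectives.

### 4.2 The Cost in a Given Dimension

When $\mathcal K$ is very thin, step 4 can be done much faster. Algorithm 2 keeps a nearly feasible point and a set $U$ of directions in which $\mathcal K$ extends to both sides of that point. Each round probes a random new direction and then passes to a smaller scale. Either the probe has a constant chance of adding a direction, or $\mathcal K$ is relatively thicker at the new scale.

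The parameters are

$$D=d+\lceil\ln(4/r)\rceil,\quad q=10^{-4}D^{-3},\quad k=\lceil8\rho^{-2}\ln(1/q)\rceil,\quad M=44d+\left\lceil\frac{2\ln(4/r)}{\ln D}\right\rceil.$$

Let $\mathcal R(x)$ be the result of $k$ Polyak steps $x\leftarrow x-\gamma v$, where $(v,\gamma)$ is the cut at the current point. A feasible point is left unchanged.

---

**Algorithm 2**: Restoring feasibility by probing and rescaling

1. **Input:** $\widehat x$ and $\Delta\in(0,2]$ with $\operatorname{dist}(\widehat x,\mathcal K)\le\Delta$.
2. **Initialization:** $x_0=\mathcal R(\widehat x)$, $s_0=2\Delta$, $U=\emptyset$.
3. **for** $t=0,\dots,M$ **do**
4. &emsp;If $x_t\in\mathcal K$, **output** $x_t$ and stop.
5. &emsp;Draw $\zeta$ uniformly from the sphere of radius $q^2s_t$ in $U^\perp$. Set $y=\mathcal R(x_t+\zeta)$.
6. &emsp;If $\|y-x_t\|\ge q^2s_t/(4\sqrt d)$, add $(y-x_t)/\|y-x_t\|$ to $U$.
7. &emsp;Set $x_{t+1}=\mathcal R((x_t+y)/2)$ and $s_{t+1}=q^3s_t$.
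8. **end for**; return to step 2.

---

**Theorem 4.** *Let $\mathcal K\subseteq\mathcal B$ be closed and convex and contain a ball of radius $r$. With any $\rho$-cut oracle, Algorithm 2 returns a point of $\mathcal K$ within distance $4\Delta$ of $\widehat x$. Its expected number of calls is*

$$O\big(\rho^{-2}(d\ln d+\ln(4/r))\big).$$

*Using it in place of step 4 of Algorithm 1 preserves the error bound of Theorem 3.*

For example, for fixed $\rho$ and $r=2^{-d}$, this is $O(d\ln d)$ calls, where the cutting-plane bound is $O(d^2)$. The next theorem shows that the term $\ln(1/r)$ is nearly necessary, and that the term $d$ is nearly necessary for cut oracles.

**Theorem 5.** *Let $\rho<1$ and $\delta\in(0,1)$, and consider a randomized algorithm that makes at most $Q$ calls.*

*(a) Suppose that $r\le\frac12\big(\frac{\delta(1-\rho)}{8(Q+1)^2}\big)^{Q+1}$. In every dimension there is a $(\rho,r)$-admissible $g$ on which the algorithm, using constraint calls, outputs an infeasible point with probability at least $1-\delta$.*

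*(b) Suppose that (3) holds and $d\ge\frac{10^4(Q+1)}{1-\rho}\ln\frac{4(Q+1)^2}{\delta}$. There are a closed convex $\mathcal K\subseteq\mathcal B$, containing $0$ and a ball of radius $r$, and a $\rho$-cut oracle for it, on which the output is infeasible or has error at least $G/2$ with probability at least $1-\delta$. The objective is that of Theorem 2.*

For fixed $\rho<1$, the cost of replacing the projection by calls to a cut oracle is thus of order

$$\min\{d,\,1/r^2\}+\ln(1/r),$$

up to factors polylogarithmic in $d$ and $\ln(1/r)$.

## 5 Complexity Analysis

All randomized lower bounds use the following standard coupling. Draw the instance at random and fix the coins of the algorithm. Assume that it makes exactly $Q$ calls, and regard its output as point number $Q+1$. For each $i$ we specify a surrogate oracle that depends only on an initial part of the instance. We also specify a class of *blind* points, at which the surrogate agrees with the true oracle.

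Run the algorithm with call $i$ answered by surrogate $i$. If all $Q+1$ points are blind, then by induction this run is the true run. If that event has probability at least $1-\delta$, averaging gives a fixed instance for which it has probability at least $1-\delta$ over the coins.

For $a$ uniform on the unit sphere of a $k$-dimensional space and a fixed $u$ in that space, we use the bound [1]

$$\Pr(|\langle a,u\rangle|>t\|u\|)\le2e^{-kt^2/2}. \tag{4}$$

### 5.1 Proof of Theorem 1

We begin with the perceptron inequality and a way to verify A3.

**Lemma 1.** *If $\mathcal B(c,\varrho)\subseteq\mathcal K$, $g(z)>0$ and $v=\nabla g(z)/\|\nabla g(z)\|$, then $\|z-\varrho v-c\|^2\le\|z-c\|^2-\varrho^2$.*

*Proof.* Since $c+\varrho v\in\mathcal K$, the subgradient inequality gives $\langle v,z-c\rangle\ge\varrho$. Expand the square. $\square$

**Lemma 2.** *Let $C$ be a compact convex set containing a ball of radius $r$. Let $g_0$ be convex, 1-Lipschitz and nonpositive on $C$, with $g_0\ge w\operatorname{sd}(\cdot,C)$ for some $w\ge\max\{\rho,1/2\}$. If $\tau>0$ and $C+2\tau\mathcal B\subseteq\mathcal B$, then $g=g_0-\tau$ is $(\rho,r)$-admissible.*

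*Proof.* We have $C\subseteq\mathcal K\subseteq C+2\tau\mathcal B$, which gives A1 and A2. Let $g(x)=0$, $v\in\partial g(x)$ and $p=\Pi_C(x)$. Then $x\ne p$ and $\|v\|\|x-p\|\ge g_0(x)-g_0(p)\ge w\|x-p\|$. $\square$

*Proof of Theorem 1.* (a) Start at $0$, take the steps of Lemma 1 with $\varrho=r$, and stop at the first feasible query. The center of the inner ball has $\|c\|\le1-r$. After $Q^*$ infeasible queries, the current point satisfies $\|z-c\|^2\le(1-r)^2-Q^*r^2\le r^2$, so it is feasible.

(b) Let $Q<Q^*$ and $N=Q+1$, so that $N<(1/r-1)^2$. Choose $b\in(0,1)$ with $R:=(r+b)\sqrt N+r<1$. Let $a_1,\dots,a_N$ be uniformly random orthonormal vectors, and write $x_j=\langle a_j,x\rangle$. Put

$$\omega=\frac{1-\rho}{2N},\qquad w_s=1-s\omega,\qquad \alpha=\frac{r\omega}{8},\qquad b_j=b\alpha^j,$$

$$C_s=\{x:\|x\|\le R,\ x_j\ge b_j\text{ for }j\le s\},\qquad g_0=\max_{1\le s\le N}w_s\operatorname{sd}(\cdot,C_s).$$

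The set $C_N$ contains $\mathcal B(c,r)$, where $c=(r+b)\sum_ja_j$. Take $0<\tau<\min\{b_N/4,(1-R)/2\}$. By Lemma 2, $g=g_0-\tau$ is admissible. The oracle returns the subgradient of least norm.

Surrogate $m$ uses only the pieces $s\le m$, so it depends only on $a_1,\dots,a_m$. Call $x$ blind at step $m$ if $|x_j|\le b_{N+1}\|x\|/2$ for all $j\ge m$. For such an $x$, let

$$\mu=\max\{1,\|x\|/2\},\qquad p=\Pi_{C_m}(x),\qquad\Delta=\|x-p\|.$$

Then $|x_j|\le\mu b_{m+1}$ for $j\ge m$. If $\|x\|\le2$, then $\Delta\ge b_m-x_m\ge b_m/2$. Otherwise $\Delta\ge\|x\|-1\ge\mu$. In both cases $\Delta\ge\mu b_m/2$. Hence $g_0(x)\ge b_N/4>\tau$, and $x$ is infeasible.

For $j>m$, the set $C_m$ is symmetric under reflection of coordinate $j$. Applying nonexpansiveness of the projection to $x$ and its reflection gives $|p_j|\le|x_j|\le\mu b_{m+1}$. Therefore $(1-t)p+tc\in C_N$ for $t=\min\{1,2\mu b_{m+1}/r\}$, and

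$$\operatorname{dist}(x,C_N)\le\Delta+2t\le\Delta+8\alpha\Delta/r=(1+\omega)\Delta.$$

Every piece with $s>m$ thus has value at most $w_{m+1}(1+\omega)\Delta<w_m\Delta$. These pieces are inactive near $x$, so the surrogate agrees with the true oracle there.

In the surrogate run, point $m$ depends only on $a_1,\dots,a_{m-1}$. By (4), all $N$ points are blind except with probability at most $2N^2\exp(-(d-N)b_{N+1}^2/8)$. This is below $\delta$ for large $d$. $\square$

### 5.2 Proof of Theorem 2

In polynomial dimension, the hidden coordinates of a random query can far exceed the offsets $b_j$. We therefore use a construction in which those coordinates need only be small relative to the distance from the domain.

Let $N=2Q+2$ and

$$\theta=\frac{\sqrt{1-\rho}}3,\qquad\alpha=\frac\theta{4N},\qquad h=\frac1{2\sqrt N},\qquad b_j=h\alpha^j,\qquad w_s=1-\theta^2-6\theta\alpha s.$$

Then $w_N=1-\frac52\theta^2\ge\max\{\rho,\frac{13}{18}\}$. Let $a_0=e_1,a_1,\dots,a_N$ be orthonormal. Write $x_j=\langle a_j,x\rangle$ and $V_s=\operatorname{span}(a_0,\dots,a_s)$, and let $x^{>s}$ be the component of $x$ orthogonal to $V_s$. For $0\le s\le N$, define

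$$P_s=\{x\in V_s:\ 0\le x_0\le\tfrac12,\ \ hx_0\ge x_1\ge\dots\ge x_s,\ \ x_j\ge b_jx_0\text{ for }1\le j\le s\}.$$

The orthogonal projection of $P_N$ onto $V_s$ lies in $P_s$. Put

$$c=\tfrac12\Big(a_0+h\sum_{j=1}^Na_j\Big)\in P_N,\qquad r_0=\frac{\theta h}{16},\qquad C=\operatorname{conv}\big(P_N\cup\mathcal B(c,r_0)\big).$$

Condition (3) gives $r_0\ge r$. For $0\le s<N$, define

$$W_s(x)=\max\{\langle n,x\rangle-\sigma_{P_s}(n):\ \|n\|\le1,\ |n_j|\le\alpha\text{ for }s<j\le N\}, \tag{5}$$

$$\ell_s(x)=W_s(x)-\theta x_{s+1}+\tfrac\theta2b_{s+1}x_0.$$

Dropping the coordinate constraints in (5) shows that $W_s\le\operatorname{dist}(\cdot,P_s)$. Finally, set

$$\ell_N=\operatorname{sd}(\cdot,C),\qquad g_0=\max_{0\le s\le N}w_s\ell_s,\qquad g=g_0-b_N/16.$$

The oracle selects the least maximizing index $s$. If $s<N$, it returns $w_s(n-\theta a_{s+1}+\frac\theta2b_{s+1}a_0)$, where $n$ is the maximizer of least norm in (5). If $s=N$, it returns the least-norm subgradient of $w_N\ell_N$.

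**Lemma 3.** *The function $g$ is $(\rho,r)$-admissible, and $0,c\in\mathcal K$.*

*Proof.* For $n$ feasible in (5),

$$\|n-\theta a_{s+1}+\tfrac\theta2b_{s+1}a_0\|\le\sqrt{1+2\theta\alpha+\theta^2}+\theta\alpha/4\le1+\theta^2.$$

Since $w_s\le1-\theta^2$, every $w_s\ell_s$ is convex and 1-Lipschitz. For $x\in P_N$ and $s<N$, we have $W_s(x)\le\alpha\sum_{j>s}x_j\le\frac\theta4x_{s+1}$. Together with $b_{s+1}x_0\le x_{s+1}$, this gives $\ell_s(x)\le-\frac\theta4x_{s+1}\le0$. In particular, $w_s\ell_s(c)\le-r_0$.

Thus $g_0\le0$ on $P_N$ and on $\mathcal B(c,r_0)$, and hence on $C$. Points of $P_N$ have norm at most $\sqrt5/4$, so Lemma 2 applies with $\tau=b_N/16$. $\square$

The next lemma shows that the later sets $P_s$ are hardly farther from $x$ than $P_m$ is.

**Lemma 4.** *Let $1\le m<N$ and $\Delta=\operatorname{dist}(x,P_m)$, and suppose that $|x_m|\le\Delta/2$. Then $b_m|x_0|\le2\Delta$, and for $m<s\le N$,*

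$$\operatorname{dist}(x,P_s)^2\le\Delta^2+6\alpha\Delta\max_{m<j\le N}|x_j|+9\alpha^2\Delta^2.$$

*Proof.* Let $p=\Pi_{P_m}(x)$. Then $b_mp_0\le p_m\le\frac32\Delta$ and $|x_0|\le p_0+\Delta$, which proves the first claim. The point $p'=p+p_0\sum_{m<j\le s}b_ja_j$ lies in $P_s$. Its added coefficients sum to at most $\frac32\Delta\alpha/(1-\alpha)\le3\alpha\Delta$. Expanding $\|x-p'\|^2$ proves the second claim. $\square$

For $1\le m<N$, let $\mathcal O_m$ be the oracle obtained by keeping only the pieces $s\le m$ and, in (5), only the coordinate constraints with $j\le m$. It depends only on $a_0,\dots,a_{m+1}$. Call $x$ *$m$-blind* if

$$|x_j|\le\alpha\|x^{>m}\|\qquad\text{for }m\le j\le N.$$

**Lemma 5.** *At an $m$-blind point $x$, the true oracle agrees with $\mathcal O_m$. If $x$ is also feasible, then $x_0\le1/4$.*

*Proof.* Let $p=\Pi_{P_m}(x)$ and $\Delta=\|x-p\|\ge\|x^{>m}\|$. If $\Delta>0$, the vector $(x-p)/\Delta$ is feasible in (5) for $s=m$, so $W_m(x)=\Delta$. If $\Delta=0$, the same equality follows by taking $n=0$.

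By Lemma 4, for $m\le s<N$ the linear part of $\ell_s(x)$ has absolute value at most $2\theta\alpha\Delta$. For $s>m$, the same lemma gives

$$\operatorname{dist}(x,P_s)\le\sqrt{1+15\alpha^2}\,\Delta\le(1+2\theta\alpha)\Delta.$$

Hence, for $m<s\le N$,

$$w_s\ell_s(x)\le w_{m+1}(1+4\theta\alpha)\Delta\le(w_m-2\theta\alpha)\Delta\le w_m\ell_m(x). \tag{6}$$

The least maximizing index is therefore at most $m$.

Now fix $s\le m$ and drop the constraints with $j>m$ from (5). The relaxed problem is invariant under reflection in the subspace $V_m+\mathbb Rx$. Its least-norm maximizer $n$ is unique, so it lies in that subspace. Thus $n^{>m}$ is a multiple of $x^{>m}$ of norm at most one, and blindness gives $|n_j|\le\alpha$ for $j>m$. It follows that $n$ is also the least-norm maximizer of (5), and the two oracles agree.

Finally, (6) and Lemma 4 give $g_0(x)\ge\Delta/2\ge b_N|x_0|/4$. Feasibility means $g_0(x)\le b_N/16$, which forces $x_0\le1/4$. $\square$

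*Proof of Theorem 2.* Answer call $i$ by $\mathcal O_{2i-1}$. Point $i$ then depends only on $a_0,\dots,a_{m-1}$, where $m=2i-1\le N-1$. It suffices that each point be $m$-blind for its own $m$. Indeed, Lemma 5 then shows that a feasible output has $f\ge-G/4$, whereas $f(c)=-G/2$.

For a randomized algorithm, draw $a_1,\dots,a_N$ as a uniformly random orthonormal family in $e_1^\perp$. Given $a_0,\dots,a_{m-1}$, each later vector is uniform on the unit sphere of $V_{m-1}^\perp$, a space of dimension at least $d/2$. By (4) and a union bound, all points satisfy $|x_j|\le\frac\alpha2\|x^{>m-1}\|$ for all $j\ge m$, except with probability at most

$$N^2e^{-d\alpha^2/16}=N^2\exp\Big(-\frac{d(1-\rho)}{2304N^2}\Big)\le\delta.$$

On this event $\|x^{>m}\|\ge\frac12\|x^{>m-1}\|$, so all points are blind.

For a deterministic algorithm, choose $a_{2i-1}$ and $a_{2i}$ after seeing point $i$. Take them orthogonal to the earlier vectors and to the first $i$ points, which is possible when $d\ge3Q+4$. Point $i$ then has $x_j=0$ for all $j\ge2i-1$, so it is blind. $\square$

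### 5.3 Proof of Theorem 3

Let $F=f+\lambda[g]_+$. Its stochastic subgradients have second moment at most $(5G/\rho)^2$, and $F=f$ on $\mathcal K$. The standard bound for averaged SGD [12] gives

$$\mathrm EF(\widehat x)-f^*\le\frac1{2\eta T}+\frac\eta2\Big(\frac{5G}\rho\Big)^2=\frac{5G}{\rho\sqrt T}.$$

Suppose that $\Delta>0$, and let $p=\Pi_{\mathcal K}(\widehat x)$. By (2), and because both points lie in $\mathcal B$, we have $\|p-\widehat x\|\le\Delta$. Shrinking the ball of A2 toward $p$ by the factor $\Delta/2$ gives

$$\mathcal B(c',r\Delta/2)\subseteq\mathcal K,\qquad\|c'-\widehat x\|\le2\Delta. \tag{7}$$

By Lemma 1, step 4 makes at most $16/r^2$ infeasible queries and never moves away from $c'$. Hence $\|\widetilde x-\widehat x\|\le4\Delta$, and

$$f(\widetilde x)\le f(\widehat x)+4G\Delta\le F(\widehat x). \tag{8}$$

This proves the theorem. $\square$

**Remark 3.** Inequality (8) holds for any $\widehat x\in\mathcal B$. If $f$ is $\beta$-strongly convex, steps $2/(\beta(t+1))$ and averaging weights proportional to $t$ [8] therefore give expected error at most $50G^2/(\rho^2\beta(T+1))$, with the same final step.

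### 5.4 Proof of Theorem 4

A Polyak step reduces the squared distance to every point of $\mathcal K$ by at least $\gamma^2$. It therefore contracts the distance to $\mathcal K$ by a factor $\sqrt{1-\rho^2}$. For every $x$ and every $z\in\mathcal K$, it follows that

$$\|\mathcal R(x)-z\|\le\|x-z\|,\quad\operatorname{dist}(\mathcal R(x),\mathcal K)\le q^4\operatorname{dist}(x,\mathcal K),\quad\|\mathcal R(x)-x\|\le2\operatorname{dist}(x,\mathcal K). \tag{9}$$

Consider one pass through the loop. In round $t$, write $x=x_t$, $s=s_t$, $x'=x_{t+1}$ and $s'=q^3s$, and let $A$ be the span of $U$ at the start of the round. Put $\tau_t=3qt$. Since $M\le44D$, both $\tau_t$ and $q$ are at most $1/(30d^{3/2})$ for $t\le M$.

Expanding the first inequality in (9) at $x+\zeta$ gives

$$\langle y-x-\zeta,\ z-x\rangle\ge-\tfrac12q^4s^2\qquad\text{for all }z\in\mathcal K. \tag{10}$$

We maintain three invariants:

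- **I1.** $\operatorname{dist}(x,\mathcal K)\le q^4s$.
- **I2.** $\operatorname{dist}(x\pm su,\mathcal K)\le\tau_ts$ for every $u\in U$.
- **I3.** $|U|\le d$, and $|\langle u,u'\rangle|\le1/(2d)$ for distinct $u,u'\in U$.

**Lemma 6.** *Under I2 and I3, the vectors in $U$ are linearly independent, and the orthogonal projection of $\mathcal K-x$ onto $A$ contains the ball of radius $s/(2\sqrt d)$ about $0$ in $A$. In particular, $|U|=d$ implies $x\in\mathcal K$.*

*Proof.* The Gram matrix of $U$ has eigenvalues at least $1/2$. Every unit vector $e\in A$ therefore has $|\langle e,u\rangle|\ge1/\sqrt{2d}$ for some $u\in U$. By I2, $\sigma_{\mathcal K-x}(e)\ge s/\sqrt{2d}-\tau_ts\ge s/(2\sqrt d)$. $\square$

Thus $U^\perp\ne\{0\}$ whenever step 5 is reached with the invariants in force.

**Lemma 7.** *The invariants hold in every round $t\le M$ that is reached, and $\|x'-x\|\le2q^2s$.*

*Proof.* They hold at $t=0$ by (9). Assume that they hold in round $t$ and that $x\notin\mathcal K$. Applying (9) with $z=\Pi_{\mathcal K}(x)$ gives

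$$\|y-x\|\le q^2s+2q^4s\le2q^2s,\qquad\operatorname{dist}(y,\mathcal K)\le q^4s=qs'.$$

The whole segment $[x,y]$ is therefore within $qs'$ of $\mathcal K$. Let $\bar x$ be its midpoint. By (9), $\|x'-\bar x\|\le2qs'$ and $\operatorname{dist}(x',\mathcal K)\le q^4s'$. This proves I1 and the bound on $\|x'-x\|$.

For an old direction $u$, convexity of the distance gives $\operatorname{dist}(x\pm2s'u,\mathcal K)\le(q+2\tau_t)s'$. Averaging with $y$ gives $\operatorname{dist}(\bar x\pm s'u,\mathcal K)\le(q+\tau_t)s'$. For a new direction $u$, the points $\bar x\pm s'u$ lie on $[x,y]$, because $q\le1/(8\sqrt d)$, so the same bound holds. Moving from $\bar x$ to $x'$ adds at most $2qs'$, which proves I2.

For an old direction $u$, apply (10) to points of $\mathcal K$ within $\tau_ts$ of $x\pm su$. Since $\zeta\perp u$ and $\|y-x-\zeta\|\le3q^2s$, we get

$$|\langle y-x,u\rangle|\le q^2s\,(q^2/2+3\tau_t).$$

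The inner product of a new direction with $u$ is thus at most $4\sqrt d\,(q^2/2+3\tau_t)\le1/(2d)$ in absolute value. By Lemma 6, $|U|<d$ before the addition. This proves I3. $\square$

Let $\phi_ts_t$ be the largest radius of a ball in $\mathcal K$ whose center is within $s_t$ of $x_t$. By (7) and (9), $\phi_0\ge r/4$. If $\phi_t\ge1$, then $x_t\in\mathcal K$.

Call a round that reaches step 5 *narrow* if $\mathcal K\cap(x+A^\perp)\subseteq\mathcal B(x,qs)$, and *wide* otherwise. The type is determined before $\zeta$ is drawn.

**Lemma 8.** *In a narrow round, $\phi_{t+1}\ge4D\phi_t$. In a wide round, $\phi_{t+1}\ge\phi_t/4$, and a direction is added with conditional probability at least $1/11$.*

*Proof.* Suppose that $\mathcal B(c,\varrho)\subseteq\mathcal K$ and $\|c-x\|\le R$, where $R\ge qs$. By Lemma 7, $p'=\Pi_{\mathcal K}(x')$ is within $qs$ of $x$, so $\|c-p'\|\le2R$. Shrink the ball toward $p'$ by the factor $s'/(4R)$. Its new center is within $s'/2+q^4s'\le s'$ of $x'$. Therefore

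$$\phi_{t+1}\ge\varrho/(4R). \tag{11}$$

Now let $\mathcal B(c,\phi_ts)$ be a ball attaining $\phi_t$. Taking $R=s$ in (11) gives $\phi_{t+1}\ge\phi_t/4$ in every round.

Put $\mu=1/(2\sqrt d)$. By Lemma 6, there is $w\in\mathcal K$ with $(w-x)+\mu(c-x)\in A^\perp$. The point $c^*=(w+\mu c)/(1+\mu)$ lies in $x+A^\perp$. It is the center of a ball in $\mathcal K$ of radius $\mu\phi_ts/(1+\mu)\ge\phi_ts/(3\sqrt d)$. In a narrow round $\|c^*-x\|\le qs$, so (11) gives

$$\phi_{t+1}\ge\frac{\phi_t}{12q\sqrt d}\ge4D\phi_t.$$

In a wide round, choose $z\in\mathcal K\cap(x+A^\perp)$ with $\|z-x\|>qs$. Let $e=(z-x)/\|z-x\|$ and $X=\langle e,\zeta\rangle/\|\zeta\|$. Then $X$ is symmetric, $\mathrm EX^2\ge1/d$ and $\mathrm EX^4\le3(\mathrm EX^2)^2$. The Paley–Zygmund inequality gives $\Pr(X\ge1/(2\sqrt d))\ge3/32>1/11$. On this event, (10) yields

$$\langle y-x,e\rangle\ge q^2s\Big(\frac1{2\sqrt d}-\frac q2\Big)\ge\frac{q^2s}{4\sqrt d},$$

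so step 6 adds a direction. $\square$

*Proof of Theorem 4.* Let $J$ be the number of wide rounds among rounds $0,\dots,M-1$ of one pass. At most $d$ directions are added, so Lemma 8 gives $\mathrm EJ\le11d$. If round $M$ is reached and $J\le M/2$, then

$$\phi_M\ge\frac r4\,4^{-J}(4D)^{M-J}\ge\frac r4D^{M/2}\ge1,$$

and $x_M$ is feasible. A pass therefore fails with probability at most $\Pr(J>M/2)\le22d/M\le1/2$, whatever happened in earlier passes.

A pass costs $O(Mk)=O(\rho^{-2}(d\ln D+\ln(4/r)))$ calls, and $d\ln D\le d\ln d+\lceil\ln(4/r)\rceil$. This gives the expected cost. By (9) and Lemma 7, the output is within $2\Delta+\sum_t2q^2s_t\le4\Delta$ of $\widehat x$, so (8) still holds. $\square$

### 5.5 Proof of Theorem 5

(a) Let $N=Q+1$, $\omega=(1-\rho)/(2N)$ and $w_j=1-j\omega$. Put $\alpha=\delta\omega/(4N)$ and $R_j=\alpha^j/2$, so that $R_N\ge r$. Set $z_0=0$, and draw $z_j$ uniformly from the segment of length $R_{j-1}$ centered at $z_{j-1}$ and parallel to $e_1$. The balls $\mathcal B(z_j,R_j)$ are strictly nested. Define

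$$g(x)=\max_{0\le j\le N}w_j(\|x-z_j\|-R_j),$$

with least-norm subgradients. The feasible set is the last ball, and only the last piece is active on its boundary. Hence $g$ is admissible.

Surrogate $i$ keeps the pieces $j\le i$. Call $x$ blind at step $i$ if $\Delta:=\|x-z_i\|>2R_i/\omega$. Such a point is infeasible. Each piece $j>i$ has value at most $w_{i+1}(\Delta+R_i)<w_i(\Delta-R_i)$ there, so the surrogate is correct.

Point $i$ depends only on $z_0,\dots,z_{i-1}$. It fails to be blind with probability at most $4R_i/(\omega R_{i-1})=\delta/N$. A union bound completes the proof.

(b) Use the random vectors and parameters of Section 5.2, with $\mathcal K=C$. At call $i$ with query $x$, let $m=2i-1$, $p=\Pi_{P_m}(x)$ and $\Delta=\|x-p\|$. The surrogate reports feasibility if $\Delta=0$. Otherwise it sets

$$n=(x-p)/\Delta,\qquad u=n-\theta a_{m+1},$$

and returns $v=u/\|u\|$ and $\gamma=\langle u,x-p\rangle/\|u\|$. The true oracle gives this answer whenever it is legal under Definition 2. Otherwise it answers using the exact projection onto $C$.

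Call $x$ blind if $|x_m|$ and all partial sums $|\sum_{m<j\le l}x_j|$, for $m<l\le N$, are at most $\frac\theta4\|x^{>m}\|$. If $x$ is blind and $\Delta=0$, Lemma 4 gives $x_0=0$. Then $x=0$, and the surrogate's answer is legal.

Let $x$ be blind with $\Delta>0$. For $z\in P_N$, the projection inequality for $P_m$ and summation by parts give

$$\langle n,z-p\rangle\le\sum_{j>m}n_jz_j\le\tfrac\theta4z_{m+1}.$$

Hence $\langle u,z-p\rangle\le-\frac{3\theta}4z_{m+1}\le0$. At $z=c$ this bound equals $-6r_0$. Since $\|u\|^2\le1+\frac32\theta^2$, we get $\langle u,z-p\rangle\le0$ on all of $C$, so the cut is valid.

For its depth, note that $\langle u,x-p\rangle\ge(1-\theta^2/4)\Delta>0$, which also shows that $x\notin C$. Blindness gives $|x_j|\le\theta\Delta/2$ for $j>m$, so Lemma 4 gives $\operatorname{dist}(x,C)^2\le(1+\theta^2)\Delta^2$. Therefore

$$\gamma\ge(1-\tfrac32\theta^2)\operatorname{dist}(x,C)\ge\rho\operatorname{dist}(x,C).$$

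The surrogate's answer is thus legal at every blind point. The only feasible blind point is $0$, whose error is at least $G/2$.

In the surrogate run, point $i$ depends only on $a_0,\dots,a_{m-1}$. Given these vectors, $a_m$ and each sum $\sum_{m<j\le l}a_j$ are uniform on spheres of radius at most $\sqrt N$ in $V_{m-1}^\perp$. By (4) and a union bound, all their inner products with the corresponding points are at most $\frac\theta8\|x^{>m-1}\|$ in absolute value, except with probability at most

$$N^2\exp\Big(-\frac{d(1-\rho)}{2304N}\Big)\le\delta.$$

On this event $\|x^{>m}\|\ge\frac12\|x^{>m-1}\|$, so all points are blind. $\square$

## 6 Conclusions

The guarantee of [10] cannot be kept with zero projections. For every $\rho<1$, the last projection does work that takes order $1/r^2$ constraint calls in high dimension. In a given dimension, the boundary condition does help: a randomized method replaces the projection at a cost that is additive in $d\ln d$ and $\ln(1/r)$.

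Two questions remain open. For randomized methods with a first-order oracle for $g$, fixed $\rho<1$ and $r=1/d$, our bounds leave a gap between $\Omega(\sqrt{d/\ln d})$ and $O(d\ln d)$. We close this gap, up to logarithms, only for deterministic methods and for cut oracles. We also do not know whether the factor $\rho^{-2}$ in Theorem 4 must multiply $d$.

## References

[1] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, pages 1–58. Cambridge University Press, 1997.

[2] S. Bubeck. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 8(3–4):231–357, 2015.

[3] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. In *NeurIPS*, 2019.

[4] A. Cotter, M. Gupta, and J. Pfeifer. A light touch for heavily constrained SGD. In *COLT*, 2016.

[5] A. R. De Pierro and A. N. Iusem. A finitely convergent "row-action" method for the convex feasibility problem. *Applied Mathematics and Optimization*, 17, 1988.

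[6] Y. Deng, M. M. Kalan, E. J. Neugut, and M. Mahdavi. Constrained nonconvex stochastic optimization with one projection. arXiv:2609.34099, 2026.

[7] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[8] S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

[9] K. Y. Levy and A. Krause. Projection free online learning over smooth sets. In *AISTATS*, 2019.

[10] M. Mahdavi, T. Yang, R. Jin, S. Zhu, and J. Yi. Stochastic gradient descent with only one projection. In *NIPS*, 2012.

[11] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10(4):451–463, 1994.

[12] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19:1574–1609, 2009.

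[13] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

[15] B. T. Polyak. Minimization of unsmooth functionals. *USSR Computational Mathematics and Mathematical Physics*, 9(3):14–29, 1969.

[16] J. Renegar. "Efficient" subgradient methods for general convex optimization. arXiv:1605.08712, 2016.

[17] K. K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method. In *NeurIPS*, 2020.

[18] A. L. Wang. Optimal subgradient methods for Lipschitz convex optimization with error bounds. arXiv:2512.13863, 2025.

[19] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NIPS*, 2016.

[20] T. Yang, Q. Lin, and L. Zhang. A richer theory of convex constrained optimization with reduced projections and improved rates. In *ICML*, 2017.

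[21] L. Zhang, T. Yang, R. Jin, and X. He. $O(\log T)$ projections for stochastic optimization of smooth and strongly convex functions. In *ICML*, 2013.
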